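# A Short Proof of Monte Carlo Convergence for Confidence Regions of Optimal Expected Size

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the main theorem of Schafer and Stark (2009): their Monte Carlo estimate of the smallest Bayes expected size of a confidence region converges almost surely, uniformly over a polytope of priors. The hypotheses are theirs: size is given by a finite measure, the distributions share a support, and the simulated likelihood ratios are damped by a stabilizing factor. The estimate is the value of a linear program. We trap that value between two bounds computed from the exact Bayes rule, to which the ordinary strong law of large numbers applies. The program is never solved, so no order statistics appear and tied observations need no separate treatment. One argument covers both the staged simulations that Schafer and Stark analyzed and a single array of simulations whose two dimensions grow at unrelated rates.

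KEY WORDS: Bayes risk; Minimax procedure; Nested simulation; Neyman–Pearson inequality.

## 1. INTRODUCTION

A confidence region is small on average when it rarely covers false parameter values (Pratt 1961). Evans, Hansen, and Stark (2005) used this fact to characterize regions of minimax expected size in terms of likelihood ratio tests against a least favorable prior. Schafer and Stark (2009) (hereafter, SS) turned the characterization into an algorithm. It draws $q$ parameter values, simulates $n$ datasets from each, and minimizes the simulated risk subject to a simulated coverage constraint. Their Theorem 2 states that the minimum converges almost surely to the optimal Bayes risk, uniformly over a polytope $\Gamma$ of priors.

The difficulty is that the rule is fitted to the same simulations that measure its risk. SS solve the fitting problem explicitly, express its value through linear combinations of order statistics, and apply the strong law of van Zwet (1980). We show directly that fitting changes the risk very little. The exact Bayes rule almost satisfies the simulated constraint. The inequality of Neyman and Pearson (1933) shows that no feasible rule does much better, and a small step toward the rule that accepts everything makes the Bayes rule feasible.

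We know of no proof of the theorem other than the original. Bryan, McMahan, Schafer, and Schneider (2007) accelerated the computation, and Aradillas Fernández et al. (2025) studied a different simulation algorithm for least favorable distributions. For a single parameter value, the limit in question is the well-known consistency of an empirical tail mean. Acerbi and Tasche (2002) treated it through order statistics, and Prashanth and Bhat (2019) through the Wasserstein distance. Closest to our argument is that of Gribkova, Wang, and Zitikis (2025), who linearize an integrated quantile at the population threshold and bound the remainder using the sample quantile and the Glivenko–Cantelli theorem. General nested simulations were studied by Rainforth et al. (2018) and Hu, Chen, and He (2019).

The devices we combine are classical. Mixing with a strictly feasible point is standard in convex programming (Robinson 1975). Taking a supremum over the tail of a sequence before averaging comes from ergodic theory (Maker 1940; Breiman 1957). The Lipschitz bound in the prior is due to SS. Each is proved where it is used.

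Section 2 fixes notation and defines the Bayes rule. Section 3 describes the estimate and states the theorem. Section 4 compares the proofs, and Section 5 concludes. The Appendix contains the proof, which is one lemma followed by an averaging step.

## 2. PRELIMINARIES

For $\theta\in\Theta$, let $P_\theta$ have density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$, with $(\theta,x)\mapsto f_\theta(x)$ jointly measurable. Write $E_\theta$ for expectation when $X\sim P_\theta$.

A *rule* is a measurable function $d:\Theta\times\mathcal X\to[0,1]$, where $d(\eta,x)$ is the probability that the region includes $\eta$ when $x$ is observed. Size is measured by a measure $\nu$ on $\Theta$. The rules with confidence level $1-\alpha$ form the class

$$
\mathcal D_\alpha\equiv\{d: E_\eta\, d(\eta,X)\ge 1-\alpha\ \text{ for $\nu$-almost every }\eta\}.
$$

We take $0<\alpha<1$. Section A.3 adds the degenerate levels $0$ and $1$.

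For a prior $\pi$, put $f_\pi(x)\equiv\int f_\theta(x)\,\pi(d\theta)$. The Bayes risk of $d$ is the expected size of its region:

$$
R_\pi(d)\equiv\int_\Theta\int_{\mathcal X} d(\eta,x)f_\pi(x)\,\mu(dx)\,\nu(d\eta).
$$

### 2.1 Assumptions

1. The measure $\nu$ is finite, and is scaled so that $\nu(\Theta)=1$.
2. The set $\Gamma$ is the convex hull of finitely many priors $\delta_1,\dots,\delta_p$.
3. For $\nu$-almost every $\eta$, each $f_{\delta_v}$ vanishes $\mu$-almost everywhere on $\{f_\eta=0\}$.

Assumption 3 is the form in which SS use their common-support hypothesis: it is equivalent to their requirement that the likelihood ratios have mean one. Their further assumption that $\nu$ separates parameter values is not needed.

We identify $\pi=\sum_v w_v\delta_v$ with its weight vector $w$, counting different weight vectors as different points. Then $\Gamma$ is compact under $\|\pi-\pi'\|\equiv\max_v|w_v-w'_v|$. Define

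$$
r_v(\eta,x)\equiv\frac{f_{\delta_v}(x)}{f_\eta(x)},\qquad r_\pi\equiv\sum_{v=1}^p w_v r_v,
$$

with $r_v=0$ where the ratio is infinite or undefined. By Assumption 3,

$$
E_\eta\, r_v(\eta,X)=1\quad\text{for $\nu$-almost every }\eta, \tag{1}
$$

and

$$
R_\pi(d)=\int_\Theta E_\eta[r_\pi(\eta,X)\,d(\eta,X)]\,\nu(d\eta). \tag{2}
$$

### 2.2 The Bayes Rule

Fix $\pi\in\Gamma$. Let $c_\eta\in[0,\infty)$ be the least $t$ such that $P_\eta\{r_\pi(\eta,X)\le t\}\ge1-\alpha$. Let $d_\pi(\eta,x)$ equal $1$, $b_\eta$, or $0$ according as $r_\pi(\eta,x)$ is less than, equal to, or greater than $c_\eta$, where

$$
b_\eta\equiv\frac{1-\alpha-P_\eta\{r_\pi<c_\eta\}}{P_\eta\{r_\pi=c_\eta\}}\in[0,1]
$$

and $0/0\equiv0$. Tonelli's theorem makes $c_\eta$ and $b_\eta$ measurable in $\eta$, so $d_\pi$ is a rule. We use just two of its properties:

$$
E_\eta\, d_\pi(\eta,X)=1-\alpha, \tag{3}
$$

and, at every $(\eta,x)$,

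$$
r_\pi u\ \ge\ r_\pi d_\pi+c_\eta(u-d_\pi)\qquad\text{for all }u\in[0,1]. \tag{4}
$$

The Neyman–Pearson inequality (4) holds because $r_\pi-c_\eta$ and $u-d_\pi$ never have opposite signs.

For $d\in\mathcal D_\alpha$, put $u=d(\eta,X)$ in (4), apply $E_\eta$, and use (3) and (2). This gives $R_\pi(d)\ge R_\pi(d_\pi)$. Thus $d_\pi$ is a Bayes rule, and the optimal Bayes risk is

$$
R(\pi)\equiv R_\pi(d_\pi).
$$

## 3. SIMULATING THE OPTIMAL RISK

A *row* is a random sequence $(T,X_1,X_2,\dots)$ in which $T\sim\nu$ and, given $T$, the $X_k$ are iid from $P_T$. For each $q$, take $q$ independent rows $(T_j,X_{j1},X_{j2},\dots)$. The rows used for different values of $q$ may be shared, drawn afresh, or dependent in any other way.

Fix a constant $K>p$ and levels $\alpha_n\in[0,1]$ with $\alpha_n\to\alpha$. The estimate uses the first $n$ datasets in each row. SS damp row $j$ by the factor

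$$
K_j\equiv\min\Bigl\{1,\ K\Big/\Bigl(\frac1n\sum_{k=1}^n\sum_{v=1}^p r_v(T_j,X_{jk})\Bigr)\Bigr\}, \tag{5}
$$

where $K/0\equiv\infty$. A simulated rule assigns to each row a vector in

$$
\mathcal U_n\equiv\Bigl\{u\in[0,1]^n:\ \frac1n\sum_{k=1}^n u_k\ge1-\alpha_n\Bigr\}.
$$

The estimate of $R(\pi)$, which SS denote by $\widehat R_\pi(\widehat d_\pi)$, is

$$
\widehat R_{n,q}(\pi)\equiv\min_{u_1,\dots,u_q\in\mathcal U_n}\ \frac1{nq}\sum_{j=1}^q\sum_{k=1}^n K_j\,r_\pi(T_j,X_{jk})\,u_{jk}. \tag{6}
$$

Its largest error is

$$
\Delta_{n,q}\equiv\sup_{\pi\in\Gamma}\bigl|\widehat R_{n,q}(\pi)-R(\pi)\bigr|.
$$

**Theorem 1.** Suppose that Assumptions 1–3 hold, $K>p$, and $\alpha_n\to\alpha\in(0,1)$. For every $\epsilon>0$ there are finite constants $N$ and $C$ such that

$$
P\Bigl\{\sup_{n\ge N}\Delta_{n,q}>5\epsilon\Bigr\}\le C\,e^{-q\epsilon^2/(2K^2)}\qquad\text{for all }q\ge1. \tag{7}
$$

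Consequently, with probability one, $\widehat R_{n,q}(\pi)\to R_\pi(d_\pi)$ uniformly in $\pi\in\Gamma$ as $\min(n,q)\to\infty$.

The proof is in Section A.1.

Theorem 1 contains Theorem 2 of SS. Their proof treats a sequence of stages, in which stage $m$ has $n=m$, level $\alpha_m$, and $q_m$ rows, with $q_m$ strictly increasing. Since $q_m\ge m$, the bound (7) is summable along these stages. Hence $\Delta_{m,q_m}\to0$ almost surely, whether or not the stages are independent. Using the same rows for every $q$ gives the unrestricted double limit for one growing array.

**Corollary 1.** Under the hypotheses of Theorem 1, as $\min(n,q)\to\infty$,

$$
\sup_{\pi\in\Gamma}\widehat R_{n,q}(\pi)\ \xrightarrow{\ \text{a.s.}\ }\ \inf_{d\in\mathcal D_\alpha}\ \sup_{\pi\in\Gamma}R_\pi(d).
$$

The limit is the $\Gamma$-minimax expected size. The proof is in Section A.2.

## 4. COMPARING THE PROOFS

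Table 1 lists the steps of the two arguments. The saving is in the first two steps, which occupy most of the original proof. The last two are routine in both proofs, although the arrangement here also yields the double limit.

*Table 1. Ingredients of the two proofs. Lemma numbers refer to SS.*

| Step | Schafer and Stark | This article |
|---|---|---|
| Convergence in one row | Sorted solution, randomized probability integral transform, van Zwet's theorem (Lemmas 2 and 3) | Inequality (A.2) and three sample means |
| Identifying the limit | Quantile integral with atoms, interchange of infimum and integral (Lemmas 3 and 4) | The limit is already the conditional risk of $d_\pi$ |
| Averaging the rows | Strong law for triangular arrays (Lemma 5) | Hoeffding's bound for averages that do not depend on $n$ |
| Uniformity in $\pi$ | Lipschitz bound and equicontinuity (Lemma 6) | Lipschitz bound and a finite net |

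One could replace van Zwet's theorem by one of the later results on tail means cited in Section 1. That route still requires solving the linear program, identifying both optimal values with tail means, and controlling sample quantiles or the empirical distribution. Inequality (A.2) removes all three tasks.

## 5. CONCLUSION

Under the assumptions of SS, the Monte Carlo estimate converges because the Bayes rule is nearly feasible and nearly optimal in each simulated row. Both discrepancies are controlled by one number: the gap between that rule's simulated coverage and the required coverage. The deepest result the proof uses is the strong law of large numbers for iid real random variables with finite mean.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Consider a single row $(T,X_1,X_2,\dots)$, and let $\kappa_n$ be its damping factor (5). A bar denotes an average over $k=1,\dots,n$. For $\pi\in\Gamma$, put

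$$
y_k\equiv r_\pi(T,X_k),\qquad e_k\equiv d_\pi(T,X_k),
$$

and

$$
V_n\equiv\min_{u\in\mathcal U_n}\overline{yu},\qquad Z_n(\pi)\equiv\kappa_nV_n,\qquad Z(\pi)\equiv E[y_1e_1\mid T].
$$

By (2), $EZ(\pi)=R(\pi)$.

For fixed $u$, definition (5) shows that $\kappa_n\overline{yu}$ is a linear function of $w$ whose coefficients are nonnegative and sum to at most $K$. The set $\mathcal U_n$ does not depend on $w$, so

$$
0\le Z_n(\pi)\le K,\qquad |Z_n(\pi)-Z_n(\pi')|\le K\|\pi-\pi'\|. \tag{A.1}
$$

**Lemma 1.** For each $\pi\in\Gamma$, $Z_n(\pi)\to Z(\pi)$ almost surely.

*Proof.* Take $n$ large enough that $\alpha_n>0$, and let $s\equiv|\bar e-(1-\alpha_n)|$. We claim that

$$
\overline{ye}-c_T\,s\ \le\ V_n\ \le\ \overline{ye}+\frac{\bar y}{\alpha_n}\,s. \tag{A.2}
$$

For the lower bound, let $u\in\mathcal U_n$ and average (4) over the sample:

$$
\overline{yu}\ \ge\ \overline{ye}+c_T(\bar u-\bar e)\ \ge\ \overline{ye}-c_T\,s.
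$$

For the upper bound, let $\lambda=s/(\alpha_n+s)$ and $u_k=(1-\lambda)e_k+\lambda$. Then $u\in\mathcal U_n$, because

$$
1-\bar u=(1-\lambda)(1-\bar e)\le(1-\lambda)(\alpha_n+s)=\alpha_n.
$$

Also $\overline{yu}\le\overline{ye}+\lambda\bar y$, and $\lambda\le s/\alpha_n$. This proves (A.2).

Now condition on $T$. By (1), (3), and the strong law of large numbers, almost surely

$$
\bar e\to1-\alpha,\qquad \overline{ye}\to Z(\pi),\qquad \frac1n\sum_{k=1}^n\sum_{v=1}^p r_v(T,X_k)\to p<K.
$$

The first limit gives $s\to0$. The third gives $\kappa_n=1$ and $\bar y\le K$ for all large $n$. Hence both bounds in (A.2) tend to $Z(\pi)$, and so does $Z_n(\pi)$. ∎

For a function $Y$ of a row, let $A_q[Y]$ denote its average over the $q$ rows. The minimization in (6) separates by rows, so $\widehat R_{n,q}(\pi)=A_q[Z_n(\pi)]$. By Lemma 1 and bounded convergence, $R(\pi)=\lim_n EZ_n(\pi)$. Thus (A.1) makes both $\widehat R_{n,q}$ and $R$ Lipschitz in $\pi$ with constant $K$. In particular, $\Delta_{n,q}$ is measurable.

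Fix $\epsilon>0$, and choose a finite set $F\subset\Gamma$ that comes within $\epsilon/K$ of every point of $\Gamma$. The random variable

$$
M_N\equiv\max_{\pi\in F}\ \sup_{n\ge N}|Z_n(\pi)-Z(\pi)|
$$

lies in $[0,K]$ and, by Lemma 1, tends to zero almost surely as $N\to\infty$. Choose $N$ so that $EM_N\le\epsilon$. The triangle inequality gives

$$
\sup_{n\ge N}\Delta_{n,q}\ \le\ 2\epsilon+A_q[M_N]+\max_{\pi\in F}\bigl|A_q[Z(\pi)]-EZ(\pi)\bigr|. \tag{A.3}
$$

The right side involves $|F|+1$ averages, each of $q$ iid variables with values in $[0,K]$. It can exceed $5\epsilon$ only if one of these averages differs from its mean by more than $\epsilon$. For any such average,

$$
P\{|A_q[Y]-EY|>\epsilon\}\le2e^{-q\epsilon^2/(2K^2)}.
$$

This is a weak form of the inequality of Hoeffding (1963). To verify it, note that $W=(Y-EY)/K$ has mean zero and lies in $[-1,1]$. Convexity gives $Ee^{tW}\le\cosh t\le e^{t^2/2}$, and Markov's inequality applied to $\exp(tqA_q[W])$ with $t=\pm\epsilon/K$ gives the bound.

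A union bound now proves (7), with $C=2(|F|+1)$. The right side of (7) is summable in $q$. By the Borel–Cantelli lemma, almost surely $\sup_{n\ge N}\Delta_{n,q}\le5\epsilon$ for all large $q$. Taking $\epsilon=1,1/2,1/3,\dots$ proves the theorem. ∎

### A.2 Proof of Corollary 1

By Theorem 1, $\sup_\pi\widehat R_{n,q}(\pi)\to\sup_\pi R(\pi)$ almost surely. Let

$$
\rho\equiv\inf_{d\in\mathcal D_\alpha}\sup_{\pi\in\Gamma}R_\pi(d)=\inf_{d\in\mathcal D_\alpha}\max_v R_{\delta_v}(d).
$$

Clearly $\sup_\pi R(\pi)\le\rho$. The reverse inequality follows from the classical separation argument for finitely many states (Ferguson 1967).

The convex set $\{(R_{\delta_v}(d))_{v=1}^p:d\in\mathcal D_\alpha\}$ is disjoint from the convex set $O=\{z\in\mathbb R^p:\max_v z_v<\rho\}$. Hence some $w\ne0$ satisfies

$$
\sum_v w_vz_v\le\sum_v w_vR_{\delta_v}(d)\qquad\text{for all }z\in O,\ d\in\mathcal D_\alpha.
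$$

Because $O$ is unbounded below in every coordinate, $w\ge0$. Scale $w$ to sum to one, and let $\pi$ be the corresponding prior. Letting $z\to(\rho,\dots,\rho)$ with $d=d_\pi$ gives $R(\pi)\ge\rho$. ∎

### A.3 Scope of the Theorem

Neither of the following remarks is needed above.

*Degenerate levels.* Theorem 1 also holds for $\alpha=1$, with $d_\pi\equiv0$, and for $\alpha=0$, with $d_\pi\equiv1$. Only the limit of $V_n$ in Lemma 1 must be checked.

If $\alpha=1$, the constant vector $u_k=1-\alpha_n$ gives $0\le V_n\le(1-\alpha_n)\bar y\to0$.

If $\alpha=0$, then $y_ku_k\ge\min(y_k,c)-c(1-u_k)$ for every $c\ge0$, so

$$
\overline{\min(y,c)}-c\,\alpha_n\le V_n\le\bar y.
$$

Letting $n\to\infty$, and then $c\to\infty$ through the integers, gives $V_n\to1=Z(\pi)$ almost surely.

*Independent simulations for every pair.* The almost sure double limit does not extend, in general, to a scheme that draws an independent simulation for every pair $(n,q)$. Suppose that $Z(\pi)$ is not almost surely constant for some $\pi$. By Lemma 1, there are $\epsilon,\beta>0$ such that $P\{Z_n(\pi)>R(\pi)+\epsilon\}\ge\beta$ for all large $n$. Then $P\{\Delta_{n,q}>\epsilon\}\ge\beta^q$. The second Borel–Cantelli lemma gives, almost surely and for every $q$, infinitely many $n$ with $\Delta_{n,q}>\epsilon$. Convergence in probability still holds for that scheme, by (7).
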